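\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,bm}
\usepackage[square,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sg}[1]{\left\lVert #1\right\rVert_{\psi_2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{definition}[theorem]{Definition}

\title{Learning from strongly dependent data:\\ a de Finetti theorem for the whole sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

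\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for data observed on a network are usually proved under a weak dependence condition, such as Dobrushin's, and they fail beyond the phase transition. We ask what such a sample looks like at an arbitrary temperature, once we forget which example came from which node. Suppose that the examples have a common marginal and that their log-coefficient, in the sense of Dagan, Daskalakis, Dikkala and Jayanti, is at most some finite $\beta$. We show that the shuffled sample, with no example discarded, is within constant relative entropy of an explicit mixture of i.i.d.\ samples, in both directions. The constants depend only on $\beta$, and not on the sample size, the domain or the network. As a consequence, the high-probability guarantees of any learning algorithm for i.i.d.\ data carry over to every temperature, with the test example drawn at a random node of the observed network. Our bound on the divergence from the mixture is exponential in $\beta$, and we show that this is necessary. We also show that Dobrushin's condition, however small its coefficient, does not imply such a theorem.
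\end{abstract}

\section{Introduction}\label{sec:intro}

Learning theory explains when a predictor fitted to a training set $\bS=(\bm s_1,\dots,\bm s_m)$ will do well on a new example. Most of its guarantees are proved for independent and identically distributed (i.i.d.) examples. Some rest on uniform convergence over a hypothesis class, and many others rest on the analysis of one particular algorithm.

Examples collected at the nodes of a network are rarely independent. \citet{DDDJ19} proposed to model them as a single draw from a high-dimensional distribution with identical marginals. They proved learnability under Dobrushin's condition. They also introduced a stronger measure of dependence, the \emph{log-coefficient} $\alpha_{\log}$, which plays the role of an inverse temperature, and proved uniform convergence when $\alpha_{\log}<1/2$. As they point out, such a theorem cannot extend to inverse temperatures above $1$. There the network may settle into one of several phases, and even the average of one fixed function need not approach its expectation.

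This failure could have two explanations. A strongly dependent sample may be a statistical object of a new kind, for which every algorithm needs a new analysis. Or it may be an ordinary sample from a distribution that happens to be random. We therefore ask:
\begin{quote}
\emph{Once the node identities are erased, is a sample with bounded log-coefficient essentially a mixture of i.i.d.\ samples?}
\end{quote}
A shuffled sample is exchangeable, so the question resembles de Finetti's theorem. However, the general finite version of that theorem applies to only $o(\sqrt m)$ of the $m$ examples when the domain is large. We show that the answer is yes for all $m$ examples, on every domain and at every temperature.

\subsection{Our Results}

\noindent\textbf{Setting:} The training set $\bS$ has law $P$ on $Z^m$, all marginals of $P$ equal $D$, and $\alpha_{\log}(P)\le\beta$ for some $\beta<\infty$. We assume no decay of correlations, no uniqueness of the phase and no concentration of measure. Let $\bS^{\sh}$ be $\bS$ listed in uniformly random order, and let $P^{\sh}$ be its law. For $s\in Z^m$ define the \emph{mean field}
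\[
M_s=\frac1m\sum_{i=1}^m P(\bm s_i\in\cdot\mid \bS_{-i}=s_{-i}).
\]
This is the distribution of a fresh example drawn at a uniformly random node, with the other nodes held fixed.

Our main result, Theorem~\ref{thm:main}, compares the shuffled sample with an i.i.d.\ sample from the mean field.

\begin{informal}[De Finetti Theorem for the Whole Sample]
Let $Q=\E\,[M_{\bS}^{\otimes m}]$. For a universal constant $C$,
\[
\KL(P^{\sh}\,\|\,Q)\le e^{C(1+\beta)},\qquad \KL(Q\,\|\,P^{\sh})\le e^{C(1+\beta)^2}.
\]
Moreover, there is $\gamma>0$, depending only on $\beta$, such that every event $A\subseteq Z^m$ satisfies
\[
P^{\sh}(A)\le 2\,Q(A)^{\gamma}\qquad\text{and}\qquad Q(A)\le 2\,P^{\sh}(A)^{\gamma}.
\]
\end{informal}

In particular, for fixed $\beta$ the two laws are mutually contiguous: a sequence of events has vanishing probability under one exactly when it does under the other. Since the failure of an algorithm is an event, we obtain a general reduction to the i.i.d.\ case (Corollaries~\ref{cor:agnostic} and~\ref{cor:labels}).

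\begin{informal}[Learning at Every Temperature]
Fix a loss with values in $[0,1]$. Suppose that an algorithm, given $m$ i.i.d.\ examples from any distribution, has excess loss at most $\varepsilon$ with probability $1-\delta$. Then, given $\bS^{\sh}$, it has excess loss at most $\varepsilon+\sqrt{\log(1/\delta)/m}$ with respect to $M_{\bS}$, with probability $1-4\delta^{\gamma}$.
\end{informal}

If only the features are dependent, and the labels are generated from them independently, we also obtain guarantees with respect to the marginal $D$ itself.

Finally, we prove two lower bounds. For some pairwise Markov random fields, the divergence of $P^{\sh}$ from \emph{every} mixture of i.i.d.\ laws is at least $ce^{2\beta}-1$ (Theorem~\ref{thm:lower}). The worst-case divergence is therefore $e^{\Theta(\beta)}$ as $\beta\to\infty$. Under Dobrushin's condition alone, it can be linear in $m$ (Proposition~\ref{prop:dob}).

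\subsection{Organization}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim} collects definitions and tools, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:main} states the main theorem and derives its consequences. The theorem is proved in Section~\ref{sec:proofs}. Section~\ref{sec:compare} contains the lower bounds. Two elementary lemmas are proved in Appendix~\ref{app}.

\subsection{Related Work}\label{sec:related}

Generalization for mixing time series has been studied by \citet{Yu94}, \citet{MR09} and many others. For networked data, \citet{CLW26} recently sharpened the results of \citet{DDDJ19}. They determined the sample complexity of uniform convergence and agnostic learning of VC classes at every Dobrushin coefficient below one. All these results require weak dependence.

The finite de Finetti theorem of \citet{DF80} approximates $n$ out of $m$ exchangeable variables by a mixture of i.i.d.\ laws, with total variation error of order $\min\{n^2/m,\,|Z|n/m\}$. The work closest to ours is that of \citet{HN24}, which builds on \citet{TP23} among others. They show that shuffling \emph{independent} variables with different marginals gives a law within bounded $\chi^2$ divergence of an i.i.d.\ law. They deduce a de Finetti theorem, valid up to $n=m$, for exchangeable sequences observed through independent noise. For $\beta=0$ their theorem gives one direction of our comparison, in a stronger divergence and under weaker assumptions on the marginals. Their proof uses independence to express the divergence as a permanent. Pair interactions on a fixed finite alphabet can be written as mixtures of product measures by the Hubbard--Stratonovich transform, which suggests another approach to that special case. We do not know how to use it uniformly over alphabets, or for higher-order interactions.

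For exchangeable mean-field Gibbs measures, \citet{BZ99} prove entropy bounds of constant order under a non-degeneracy assumption on the minimizers of the free energy. \citet{Lacker22} obtains sharp bounds for the marginals at high temperature. We assume neither mean-field structure nor non-degeneracy. \citet{EG18} and \citet{Austin19} approximate low-complexity Gibbs measures by mixtures of products, without shuffling and with transportation error $o(m)$. Their hypotheses exclude typical models on sparse graphs.

Our proof borrows several ideas. \citet{Cha07} showed that mean-field equations can be derived at all temperatures by comparing each variable with its conditional law, and our Lemma~\ref{lem:last} is in the spirit of his use of exchangeable pairs. The passage from a gradient bound to exponential moments adapts the Herbst-type argument of \citet{AMS94}. The partition into weakly dependent blocks is an argument of \citet{Lov66}.

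\section{Preliminaries}\label{sec:prelim}

\paragraph{Notational Conventions}
Bold letters denote random variables, and $C,c$ denote positive universal constants. The domain $Z$ is a standard Borel space, and all functions and events are assumed measurable. We write $s_{-i}$ and $s_{-i-j}$ for $s$ with the indicated coordinates removed. When a reference probability measure $\rho$ on $Z$ is fixed, we identify a distribution with its density and write $\|\cdot\|_2$ for the norm of $L^2(\rho)$.

The subGaussian norm is $\sg{\bm x}=\inf\{\sigma>0:\E e^{\bm x^2/\sigma^2}\le2\}$. By Jensen's inequality it does not increase under conditional expectation. For the same reason, every random function $\bm f$ on $Z$ satisfies
\begin{equation}\label{eq:fubini}
\sup_{z}\sg{\bm f(z)}\le\sigma\quad\Longrightarrow\quad \E\exp\big(\|\bm f\|_2^2/\sigma^2\big)\le2 .
\end{equation}

\subsection{Learning}
An example is a pair $z=(x,y)$, and a predictor $h$ suffers loss $\ell(h,z)$ on it. For a distribution $\nu$ on $Z$ let $L_\nu(h)=\int\ell(h,z)\,\nu(dz)$. The \emph{excess loss} of $h$ relative to a class $\cH$ is $L_\nu(h)-\inf_{h'\in\cH}L_\nu(h')$. A learning algorithm $\cA$ is any randomized map from $Z^m$ to predictors. It may depend on the order of its input, and its output need not lie in $\cH$.

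\subsection{Dependent distributions}

\begin{definition}[Log-influence and log-coefficient, \citealp{DDDJ19}]
Let $P$ have a positive density $p$ with respect to a product measure $\mu^{\otimes m}$ on $Z^m$. Put $I_{ii}=0$ and, for $i\ne j$,
\[
I_{ij}=\frac14\sup\ \log\frac{p(z_i,z_j,z_{-i-j})\,p(z_i',z_j',z_{-i-j})}{p(z_i',z_j,z_{-i-j})\,p(z_i,z_j',z_{-i-j})},
\]
where the supremum is over all the arguments. The log-coefficient is $\alpha_{\log}(P)=\max_i\sum_jI_{ij}$.
\end{definition}

The matrix $(I_{ij})$ is symmetric. It is unchanged when $p$ is multiplied by positive functions of single coordinates. We will use a condition that is more general than having identical marginals and is preserved by conditioning.

\begin{definition}[Regular distributions]
Let $\rho$ be a probability measure on $Z$ and let $B\ge1$. We call $P$ \emph{$(\beta,B)$-regular with respect to $\rho$} if it has a positive density with respect to $\rho^{\otimes m}$, if $\alpha_{\log}(P)\le\beta$, and if the conditional density $p_i(z\mid s)$ of $\bm s_i$ given $\bS_{-i}=s_{-i}$ lies in $[1/B,B]$ for all $i,z,s$.
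\end{definition}

\begin{lemma}\label{lem:regular}
If $\alpha_{\log}(P)\le\beta$ and all marginals of $P$ equal $D$, then, after a null set is removed from $Z$, $P$ is $(\beta,e^{4\beta})$-regular with respect to $D$. If $P$ is $(\beta,B)$-regular and $s,s'$ differ only in coordinate $j$, then
\begin{equation}\label{eq:lip}
|p_i(z\mid s)-p_i(z\mid s')|\le4BI_{ij},\qquad
\Big|\frac1{p_i(z\mid s)}-\frac1{p_i(z\mid s')}\Big|\le4BI_{ij}.
\end{equation}
\end{lemma}

The \emph{Dobrushin influence} of $j$ on $i$ is the largest change, in total variation, of the conditional law of $\bm s_i$ when only $s_j$ changes. The \emph{Dobrushin coefficient} is the largest total influence on a coordinate. The influence of $j$ on $i$ is at most $I_{ij}$ \citep[Lemma 5.2]{DDDJ19}. So when $\alpha_{\log}\le1/2$, the influences are dominated by a symmetric matrix of operator norm at most $1/2$, and the following inequality applies.

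\begin{theorem}[\citealp{Kul03,Cha05}]\label{thm:conc}
Let $\bS\sim P$ with $\alpha_{\log}(P)\le1/2$. Suppose that changing coordinate $j$ changes $f$ by at most $c_j$. Then $\Pr[|f(\bS)-\E f(\bS)|\ge t]\le2\exp(-t^2/(4\sum_jc_j^2))$ for all $t>0$.
\end{theorem}

Integrating the tail gives the form we use:
\begin{equation}\label{eq:conc}
\sg{f(\bS)-\E f(\bS)}\le4\Big(\sum_jc_j^2\Big)^{1/2}.
\end{equation}

\subsection{Comparing distributions}

\begin{definition}
For mutually absolutely continuous probability measures $P,Q$ and $K\ge1$, write $P\preceq_KQ$ if $\E_P[(dP/dQ)^{1/K}]\le2$.
\end{definition}

Equivalently, the R\'enyi divergence of order $1+1/K$ is at most $K\log2$.

\begin{lemma}\label{lem:calculus}
The relation $\preceq$ has the following properties.
\begin{enumerate}
\item[(a)] If $P\preceq_KQ$, then $P\preceq_{K'}Q$ for all $K'\ge K$, $\KL(P\|Q)\le K$, and $P(A)\le2Q(A)^{1/(K+1)}$ for every event $A$.
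\item[(b)] The relation $P\preceq_KQ$ is preserved when the same randomized map is applied to both sides. If $P_\omega\preceq_KQ_\omega$ for every $\omega$, then the same relation holds between the joint laws obtained by first drawing $\omega$ from a common distribution.
\item[(c)] If $P\preceq_KQ$ and $Q\preceq_{K'}R$, then $P\preceq_{3KK'}R$.
\item[(d)] Let $\bm\omega$ be a random variable, and let $\nu_\omega,\nu'_\omega$ be densities with values in $[1/B,B]$. Suppose that $\sg{\nu_{\bm\omega}(z)-\nu'_{\bm\omega}(z)}\le\sigma/\sqrt n$ for every $z$. Let $P$ and $Q$ be the joint laws of $\bm\omega$ and $n$ conditionally i.i.d.\ draws from $\nu_{\bm\omega}$ and from $\nu'_{\bm\omega}$, respectively. Then $P\preceq_KQ$ and $Q\preceq_KP$ with $K=1+B\sigma^2$.
\end{enumerate}
\end{lemma}

\section{Motivation and examples}\label{sec:examples}

Consider $m$ people with binary opinions $s_i\in\{-1,1\}$, whose joint law is proportional to $\exp(\frac\beta m\sum_{i<j}s_is_j)$. This is the Curie--Weiss model. Its marginals are uniform and its log-coefficient is less than $\beta$. For $\beta>1$ and large $m$, the average opinion is close to one of the two nonzero solutions of $x=\tanh(\beta x)$. A poll then misrepresents the marginal. It does represent the opinion of a newcomer to this particular population, whose law is $M_{\bS}$. This example shows that a mixture is unavoidable, and that the mean field is a natural test distribution.

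On a sparse network the situation is less evident. In an Ising model on a lattice, neighbors remain correlated within each phase, and at the critical temperature the correlations have long range. The examples may also be feature vectors from an infinite domain, and they may interact in groups. All these cases are covered by densities of the form
\[
p(s)\ \propto\ \exp\Big(\sum_{U\subseteq[m]}\psi_U(s_U)\Big),\qquad \max_i\sum_{U\ni i}|U|\,\|\psi_U\|_\infty\le\beta,
\]
with respect to $\rho^{\otimes m}$. Here $I_{ij}\le\sum_{U\ni i,j}\|\psi_U\|_\infty$, so the law is $(\beta,e^{2\beta})$-regular. This includes every Markov random field with bounded potentials on a graph of bounded degree. The marginals need not be identical, and the learner needs to know neither the graph nor the potentials.

\section{A de Finetti Theorem for Strongly Dependent Data}\label{sec:main}

For applications we need to keep track of the latent distribution, so we state the theorem for joint laws. Throughout, the random order in $\bS^{\sh}$ is independent of everything else.

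\begin{theorem}[De Finetti Theorem for the Whole Sample]\label{thm:main}
Let $P$ be $(\beta,B)$-regular with respect to $\rho$, and let $K=(2B(1+\beta))^C$ for a sufficiently large universal constant $C$. There is a coupling $(\bS^0,\bS)$ of two copies of $P$ with the following properties. If $\bW$ has conditional law $M_{\bS^0}^{\otimes m}$ given $\bS^0$, then
\begin{align}
\law(\bS^0,\bS^{\sh})&\preceq_{K}\law(\bS^0,\bW),\label{eq:forward}\\
\law(\bS^0,\bW)&\preceq_{K^{1+\beta}}\law(\bS^0,\bS^{\sh}).\label{eq:reverse}
\end{align}
Moreover,
\begin{equation}\label{eq:close}
\E\exp\big(m\,\|M_{\bS}-M_{\bS^0}\|_2^2/K\big)\le2.
\end{equation}
\end{theorem}

For the rest of this section, assume that the marginals are identical. By Lemma~\ref{lem:regular} we may then take $\rho=D$ and $K=e^{C(1+\beta)}$. The first informal theorem follows by discarding $\bS^0$ and applying Lemma~\ref{lem:calculus}(a,b).

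\begin{corollary}[Agnostic Learning]\label{cor:agnostic}
Let $\ell$ take values in $[0,1]$. Suppose that for every $\nu$, on input drawn from $\nu^{\otimes m}$, the algorithm $\cA$ has excess loss at most $\varepsilon$ with probability at least $1-\delta$. Then, with probability at least $1-4\delta^{1/(K+1)}$,
\[
L_{M_{\bS}}(\cA(\bS^{\sh}))\le\inf_{h\in\cH}L_{M_{\bS}}(h)+\varepsilon+\sqrt{\frac{\log(1/\delta)}m}.
\]
\end{corollary}

\begin{proof}
The excess loss of $\cA(\bW)$ with respect to $M_{\bS^0}$ exceeds $\varepsilon$ with probability at most $\delta$. By \eqref{eq:forward} and Lemma~\ref{lem:calculus}(a,b), the same event for $\cA(\bS^{\sh})$ has probability at most $2\delta^{1/(K+1)}$. Replacing $M_{\bS^0}$ by $M_{\bS}$ changes any excess loss by at most twice their total variation distance, which is at most $\|M_{\bS}-M_{\bS^0}\|_2$. By \eqref{eq:close}, this norm exceeds $\sqrt{\log(1/\delta)/m}$ with probability at most $2\delta^{1/K}$.
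\end{proof}

To reach failure probability $\eta$, take $\delta=(\eta/4)^{K+1}$. The corollary needs no uniform convergence. For instance, it applies to one pass of stochastic gradient descent for a convex Lipschitz loss on a Hilbert ball, where uniform convergence can fail even for independent data \citep{SSSS10}.

Next, suppose that the \emph{features} have common marginal $D$ and log-coefficient at most $\beta$. Given the features, let the labels be drawn independently from a fixed conditional law of $y$ given $x$. Let $e(h,x)\ge0$ be the conditional excess loss of $h$ at $x$ over the Bayes predictor, and put $\cE_\nu(h)=\int e(h,x)\,\nu(dx)$. The loss may now be unbounded.

\begin{corollary}[Dependent Features]\label{cor:labels}
Suppose that for every $\nu$ with $e^{-4\beta}\le d\nu/dD\le e^{4\beta}$, on $m$ i.i.d.\ examples with feature law $\nu$, the output of $\cA$ has $\cE_\nu\le\varepsilon$ with probability at least $1-\delta$. Then, on the shuffled dependent sample, its output has $\cE_D\le e^{4\beta}\varepsilon$ with probability at least $1-2\delta^{1/(K+1)}$.
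\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the features, and regard the labeling as part of the algorithm's randomness. Every $M_s$ is an admissible $\nu$, and $\cE_D\le e^{4\beta}\cE_{M_s}$. So the event $\cE_D>e^{4\beta}\varepsilon$ has probability at most $\delta$ on input $\bW$. Now use \eqref{eq:forward} and Lemma~\ref{lem:calculus}(a,b).
\end{proof}

For example, for a realizable class of VC dimension $d$, the learner of \citet{Han16} has error $O(e^{4\beta}(d+K\log(2/\eta))/m)$ under $D$ with probability $1-\eta$, at every temperature.

Lastly, on subsamples the approximation holds in total variation. The range $n=o(\sqrt m)$ of the general de Finetti theorem becomes $n=o(m)$.

\begin{corollary}[Subsamples]
The first $n$ entries of $\bS^{\sh}$ are within total variation distance $\sqrt{Kn/(2m)}$ of $\E[M_{\bS}^{\otimes n}]$.
\end{corollary}

\begin{proof}
Let $\kappa_t$ be the expected divergence from $M_{\bS^0}$ of the law of the $t$-th entry, given $\bS^0$ and the earlier entries. By the chain rule and \eqref{eq:forward}, $\sum_{t\le m}\kappa_t\le K$. Given $\bS^0$ the entries are exchangeable, so convexity of the divergence shows that $\kappa_t$ is nondecreasing. Hence $\sum_{t\le n}\kappa_t\le Kn/m$, and Pinsker's inequality finishes the proof.
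\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item We treat a single block with log-coefficient at most $1/2$, where no mixture is needed.
\item We split the nodes into $O(1+\beta)$ such blocks, and obtain $\bS$ from $\bS^0$ by resampling each block once. This replaces every example, but it moves the mean field by only $O(1/\sqrt m)$. The argument uses stationarity and does not require the resampling chain to mix.
\item We replace the examples produced in each block by independent draws whose law depends only on $\bS^0$, and then merge the blocks.
\end{enumerate}

\subsection{Shuffling one block}

\begin{proposition}\label{prop:block}
Let $P$ be a $(1/2,B)$-regular distribution on $Z^n$, and let $\bar D$ be the average of its marginals. Then $P^{\sh}\preceq_{K_0}\bar D^{\otimes n}$ and $\bar D^{\otimes n}\preceq_{K_0}P^{\sh}$, where $K_0=K_0(B)\le(2B)^C$.
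\end{proposition}

The density of $\bar D$ is $\frac1n\sum_i\E\,p_i(z\mid\bS)\in[1/B,B]$. In this subsection we take $\bar D$ as the reference measure $\rho$. Then $P$ is $(1/2,b)$-regular with $b=B^2$, and
\begin{equation}\label{eq:centered}
\frac1n\sum_{i=1}^n\E\,p_i(z\mid\bS)=1\qquad\text{for every }z.
\end{equation}
Let $\bT$ consist of the first $n-1$ entries of $\bS^{\sh}$, and let $q(z\mid\bT)$ be the conditional density of the last entry. If $\bJ$ is the node that supplied the last entry, then
\[
q(z\mid\bT)=\E[\,p_{\bJ}(z\mid\bS)\mid\bT\,]\in[1/b,b].
\]
We first show that the other entries say very little about the last one.

\begin{lemma}\label{lem:last}
For every $z$, we have $\sg{q(z\mid\bT)-1}\le40b^2/\sqrt n$.
\end{lemma}

\begin{proof}
Fix $z$ and an arbitrary point $o\in Z$. Define
\[
u_i(s)=p_i(z\mid s)-1,\qquad r_j(s)=\frac1{p_j(s_j\mid s)}.
\]
Both are at most $b$ in absolute value. For $i\ne j$, let $u_{ij}(s)$ be the value of $u_i$ after $s_j$ is replaced by $o$. It depends only on $s_{-i-j}$, and $|u_{ij}-u_i|\le4bI_{ij}$ by \eqref{eq:lip}.

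Let $\varphi$ be a bounded symmetric function on $Z^{n-1}$. Given $\bS_{-j}$, the factor $r_j$ cancels the conditional density of $\bm s_j$. The same holds for $r_i$ given $\bS_{-i}$. Therefore
\[
\E[\varphi(\bS_{-i})\,r_j(\bS)\,u_{ij}(\bS)]
=\E\Big[u_{ij}(\bS)\int\varphi(\bS_{-i-j},x)\,\rho(dx)\Big]
=\E[\varphi(\bS_{-j})\,r_i(\bS)\,u_{ij}(\bS)].
\]
Sum over ordered pairs $i\ne j$, and exchange the names $i$ and $j$ on the right. This gives
\[
\sum_i\E[\varphi(\bS_{-i})\,\Delta_i(\bS)]=0,\qquad\text{where}\quad\Delta_i=\frac1n\sum_{j\ne i}r_j\,(u_{ij}-u_{ji}).
\]
The index $\bJ$ is uniform and independent of $\bS$, and $\bT$ lists $\bS_{-\bJ}$ in uniformly random order. Averaging any bounded test function of $\bT$ over this order gives a symmetric $\varphi$. Hence $\E[\Delta_{\bJ}(\bS)\mid\bT]=0$, and
\begin{equation}\label{eq:rep}
q(z\mid\bT)-1=\E[\,u_{\bJ}(\bS)-\Delta_{\bJ}(\bS)\mid\bT\,].
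\end{equation}

Put $R=\frac1n\sum_jr_j$ and $U=\frac1n\sum_jr_ju_j$. Replacing $u_{ij}$ by $u_i$ and $u_{ji}$ by $u_j$ turns $\Delta_i$ into $u_iR-U$. The error is at most $\frac1n\sum_j8b^2I_{ij}\le4b^2/n$. So, for every $i$,
\begin{equation}\label{eq:pointwise}
|u_i-\Delta_i|\le b\,|R-1|+|U|+4b^2/n .
\end{equation}
We have $\E[r_j(\bS)\mid\bS_{-j}]=1$, and $u_j$ does not depend on $s_j$. Thus $\E R(\bS)=1$, and $\E U(\bS)=0$ by \eqref{eq:centered}.

By \eqref{eq:lip}, changing coordinate $l$ changes $nR$ by at most $b+4b\sum_jI_{jl}\le3b$. It changes $nU$ by at most $b^2+8b^2\sum_jI_{jl}\le5b^2$. Now \eqref{eq:conc} gives
\[
\sg{R(\bS)-1}\le12b/\sqrt n,\qquad\sg{U(\bS)}\le20b^2/\sqrt n.
\]
The constant $4b^2/n$ has subGaussian norm at most $5b^2/n$. The lemma follows from \eqref{eq:rep} and \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $Q=\rho^{\otimes n}$ and $F=dP^{\sh}/dQ$. The function $F$ is symmetric. Changing one coordinate changes it by a factor of at most $b^2$, so $\log F$ is bounded. For $w\in Z^n$ let $X(w)=n\|q(\cdot\mid w_{-n})-1\|_2^2$. By Lemma~\ref{lem:last} and \eqref{eq:fubini},
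\begin{equation}\label{eq:X}
\E_{P^{\sh}}\exp\big(X/(1600b^4)\big)\le2.
\end{equation}
Define $\Lambda(t)=\log\E_QF^t$ and $dQ_t=e^{-\Lambda(t)}F^t\,dQ$. Then
\[
\KL(Q_t\|Q)=t\Lambda'(t)-\Lambda(t),\qquad\KL(Q_t\|P^{\sh})=(t-1)\Lambda'(t)-\Lambda(t).
\]

Let $t\in[-1,2]$. Under $Q_t$, the conditional density of the last coordinate is $q^t/\int q^t\,d\rho$. We have $|q^t-1|\le|t|\,b^2|q-1|$ and $\int q^t\,d\rho\ge b^{-2}$. The $\chi^2$ divergence of this conditional law from $\rho$, and hence also its relative entropy, is thus at most $t^2b^8\|q-1\|_2^2$.

Since $Q$ is a product measure, $\KL(Q_t\|Q)$ is at most the sum over coordinates of the $Q_t$-expectations of these conditional relative entropies. This is the subadditivity of entropy \citep[Chapter 4]{BLM13}. By symmetry we obtain $\KL(Q_t\|Q)\le t^2b^8\,\E_{Q_t}X$. We now combine \eqref{eq:X} with the variational inequality $\E_{Q_t}f\le\KL(Q_t\|P^{\sh})+\log\E_{P^{\sh}}e^f$. With $\tau=1600b^{12}$, this yields
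\begin{equation}\label{eq:KLineq}
\KL(Q_t\|Q)\le\tau t^2\big(\log2+\KL(Q_t\|P^{\sh})\big).
\end{equation}

Let $G(t)=\log2-\Lambda(t)/t$, which extends smoothly to $t=0$. Direct computation gives
\[
G(1)=\log2,\qquad-G'(t)=\frac{\KL(Q_t\|Q)}{t^2}\ge0,\qquad\log2+\KL(Q_t\|P^{\sh})=G(t)+t(1-t)G'(t).
\]
So \eqref{eq:KLineq} becomes
\begin{equation}\label{eq:ode}
-G'(t)\,\big(1+\tau t(1-t)\big)\le\tau\,G(t),\qquad-1\le t\le2.
\end{equation}

Take $t=1+1/(\tau+1)$. Then $\tau t(t-1)\le1$, so the left side of \eqref{eq:ode} is nonnegative and $G(t)\ge0$. This means that $\E_{P^{\sh}}F^{1/(\tau+1)}=e^{\Lambda(t)}\le2^t\le4$. By Jensen's inequality, $P^{\sh}\preceq_{2\tau+2}Q$.

For the other direction let $t_0=1/(4\tau)$. On $[-t_0,1]$ we have $G\ge\log2$ and $1+\tau t(1-t)\ge1/2$. Integrating \eqref{eq:ode} gives
\[
\log\frac{G(-t_0)}{G(1)}\le\int_{-t_0}^1\frac{\tau\,dt}{1+\tau t(1-t)}
\le\frac12+2\int_0^{1/2}\frac{\tau\,dt}{1+\tau t/2}=\frac12+4\log\Big(1+\frac\tau4\Big).
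\]
Put $K_0=2(1+\tau)^4$. Then $\Lambda(-t_0)/t_0\le G(-t_0)\le K_0\log2$. Since $K_0t_0\ge1$, Jensen's inequality gives $\E_QF^{-1/K_0}\le\exp(\Lambda(-t_0)/(K_0t_0))\le2$. Hence $Q\preceq_{K_0}P^{\sh}$. Finally, $2\tau+2\le K_0\le(2B)^C$.
\end{proof}

\subsection{Resampling every node}\label{sec:sweep}

We return to a $(\beta,B)$-regular law $P$ on $Z^m$, with density $p$ and reference measure $\rho$.

\begin{lemma}\label{lem:partition}
There is a partition of $[m]$ into nonempty sets $V_1,\dots,V_k$, with $k\le2\beta+1$, such that $\sum_{j\in V_a}I_{ij}\le1/2$ for every $a$ and every $i\in V_a$.
\end{lemma}

\begin{proof}
Color $[m]$ with $\lfloor2\beta\rfloor+1$ colors so as to minimize the sum of $I_{ij}$ over monochromatic pairs. For each $i$, some color class has total influence at most $1/2$ on $i$. If the class of $i$ had more, recoloring $i$ would decrease the sum. Discard the empty classes.
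\end{proof}

Write $n_a=|V_a|$, and let $P_{a,s}$ be the conditional law of the coordinates in $V_a$ when the others agree with $s$. Its single-site conditional densities are among those of $P$, and its log-influences are at most $I_{ij}$. So $P_{a,s}$ is $(1/2,B)$-regular for every $s$. Let $E_af(s)$ be the expectation of $f$ when the coordinates of $s$ in $V_a$ are redrawn from $P_{a,s}$.

The coupling of Theorem~\ref{thm:main} is one sweep of a block Gibbs sampler. Draw $\bS^0\sim P$. For $a=1,\dots,k$, obtain $\bS^a$ from $\bS^{a-1}$ by redrawing the coordinates in $V_a$ from $P_{a,\bS^{a-1}}$. Each $\bS^a$ has law $P$, and we set $\bS=\bS^k$.

For a nonempty $V\subseteq[m]$ define
\[
M^V_s(z)=\frac1{|V|}\sum_{i\in V}p_i(z\mid s).
\]
Let $D_{a,s}$ be the average marginal of $P_{a,s}$. Its density at $z$ is obtained by applying $E_a$ to the function $s\mapsto M^{V_a}_s(z)$. Both $M_s^V$ and $D_{a,s}$ have densities in $[1/B,B]$.

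\begin{lemma}\label{lem:drift}
Let $\sigma=32kB\beta$. For every $z$ and $a$,
\[
\sg{D_{a,\bS^{a-1}}(z)-M^{V_a}_{\bS^0}(z)}\le\frac\sigma{\sqrt{n_a}},\qquad
\sg{M_{\bS}(z)-M_{\bS^0}(z)}\le\frac\sigma{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Fix $V$ and $z$, and put $f(s)=M^V_s(z)$. By \eqref{eq:lip}, changing $s_j$ changes $f$ by at most $c_j=\frac{4B}{|V|}\sum_{i\in V}I_{ij}$. We have $\max_jc_j\le4B\beta/|V|$ and $\sum_jc_j\le4B\beta$, so $\sum_jc_j^2\le16B^2\beta^2/|V|$. Apply \eqref{eq:conc} to each $P_{a,s}$ and average over $s$. For any $\bS'\sim P$ this gives
\begin{equation}\label{eq:oneblock}
\sg{f(\bS')-E_af(\bS')}\le16B\beta/\sqrt{|V|}.
\end{equation}
Both $\bS^{a-1}$ and $\bS^a$ have law $P$. They agree outside $V_a$, so $E_af$ takes the same value at both. Therefore
\begin{equation}\label{eq:onestep}
\sg{f(\bS^a)-f(\bS^{a-1})}\le32B\beta/\sqrt{|V|}.
\end{equation}
For the second claim, take $V=[m]$ and sum \eqref{eq:onestep} over all steps. For the first, take $V=V_a$, sum \eqref{eq:onestep} over the first $a-1$ steps, and add \eqref{eq:oneblock} with $\bS'=\bS^{a-1}$.
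\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Inequality \eqref{eq:close} follows from Lemma~\ref{lem:drift} and \eqref{eq:fubini}, provided $K\ge\sigma^2$.

For the two comparisons, we carry out step $a$ of the sweep in two stages.
\begin{enumerate}
\item[(i)] Draw a list $\bW^a\in Z^{n_a}$ from $(P_{a,\bS^{a-1}})^{\sh}$.
\item[(ii)] Assign its entries to the nodes of $V_a$. Choose among the $n_a!$ assignments with probability proportional to the value of $p$ at the resulting configuration.
\end{enumerate}
By Bayes' rule, stage (ii) samples a block from its conditional law given its shuffle. So the two stages together produce $\bS^a$ with the correct law.

For $0\le a\le k$, let $H_a$ be the law of the trajectory $(\bS^0,\bW^1,\bS^1,\dots,\bW^k,\bS^k)$ in the following process. We draw $\bS^0\sim P$ and perform steps $1,\dots,a$ as above. In each later step $a'$, we draw $\bW^{a'}$ from $(M^{V_{a'}}_{\bS^0})^{\otimes n_{a'}}$ instead, and keep stage (ii). Thus $H_k$ is the true sweep. The processes $H_a$ and $H_{a-1}$ differ in only one conditional law, so
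\[
\frac{dH_a}{dH_{a-1}}=\xi_a:=\frac{d(P_{a,\bS^{a-1}})^{\sh}}{d(M^{V_a}_{\bS^0})^{\otimes n_a}}(\bW^a).
\]

Under both $H_a$ and $H_{a-1}$, the pair $\bm\omega=(\bS^0,\bS^{a-1})$ is distributed as in the true sweep. Consider three conditional laws for $\bW^a$ given $\bm\omega$:
\[
(P_{a,\bS^{a-1}})^{\sh},\qquad(D_{a,\bS^{a-1}})^{\otimes n_a},\qquad(M^{V_a}_{\bS^0})^{\otimes n_a}.
\]
By Proposition~\ref{prop:block} and Lemma~\ref{lem:calculus}(b), the first two joint laws of $(\bm\omega,\bW^a)$ are related by $\preceq_{K_0}$ in both directions. By Lemmas~\ref{lem:drift} and~\ref{lem:calculus}(d), the last two are related by $\preceq_{1+B\sigma^2}$ in both directions. With $K_1=3K_0(1+B\sigma^2)$, Lemma~\ref{lem:calculus}(c) now gives
\begin{equation}\label{eq:xi}
\E_{H_a}\,\xi_a^{1/K_1}\le2,\qquad\E_{H_{a-1}}\,\xi_a^{-1/K_1}\le2.
\end{equation}

The variable $\xi_a$ has the same law under $H_k$ as under $H_a$. So, by H\"older's inequality,
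\[
\E_{H_k}\Big(\frac{dH_k}{dH_0}\Big)^{1/(kK_1)}=\E_{H_k}\prod_{a=1}^k\xi_a^{1/(kK_1)}\le\prod_{a=1}^k\big(\E_{H_a}\,\xi_a^{1/K_1}\big)^{1/k}\le2 .
\]
The second bound in \eqref{eq:xi} says that $H_{a-1}\preceq_{K_1}H_a$, and we compose these relations using Lemma~\ref{lem:calculus}(c). Altogether,
\begin{equation}\label{eq:hybrid}
H_k\preceq_{kK_1}H_0,\qquad H_0\preceq_{(3K_1)^k}H_k.
\end{equation}

Map a trajectory to the pair consisting of $\bS^0$ and a uniform shuffle of the concatenation of $\bW^1,\dots,\bW^k$. Each node is resampled exactly once, so the image of $H_k$ is $\law(\bS^0,\bS^{\sh})$. Call the image of $H_0$ by $H'$.

Under $H_0$, given $\bS^0$, the concatenation has the product law $\bigotimes_a(M^{V_a}_{\bS^0})^{\otimes n_a}$. This law is $(0,B)$-regular, and its average marginal is
\[
\sum_{a=1}^k\frac{n_a}m\,M^{V_a}_{\bS^0}=M_{\bS^0}.
\]
By Proposition~\ref{prop:block} again, $H'$ and $\law(\bS^0,\bW)$ are related by $\preceq_{K_0}$ in both directions. Combining this with \eqref{eq:hybrid} and Lemma~\ref{lem:calculus}(b,c), we obtain \eqref{eq:forward} with constant $3kK_0K_1$, and \eqref{eq:reverse} with constant $3K_0(3K_1)^k$. Since $k\le2(1+\beta)$, these are at most $K$ and $K^{1+\beta}$ when $C$ is large enough. \qed

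\section{Comparison to Dobrushin's Condition and Sharpness}\label{sec:compare}

For VC classes, Dobrushin's condition gives the same rates of uniform convergence as a small log-coefficient \citep{CLW26}. For our question the two conditions behave very differently. Any bound on the log-coefficient suffices, while no positive bound on the Dobrushin coefficient does. The counterexample is the classical one of sampling without replacement.

\begin{proposition}\label{prop:dob}
For every $\alpha\in(0,1)$ and $m\ge2$, there is a law $P$ with identical marginals and Dobrushin coefficient at most $\alpha$ such that $\KL(P^{\sh}\|Q)\ge\alpha(m-1)/6$ for every mixture $Q$ of i.i.d.\ laws.
\end{proposition}

\begin{proof}
Draw $m$ elements without replacement from $Z=[n]$, where $n=m+\lceil m/\alpha\rceil\le3m/\alpha$. The conditional law of $\bm s_i$ is uniform on the values absent from $s_{-i}$. We use this version also at configurations with repetitions. Each influence is at most $1/(n-m+1)$, so the coefficient is at most $\alpha$.

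Under $P^{\sh}$ all entries are distinct. Among i.i.d.\ laws on $[n]$, the uniform one maximizes the probability of this event, by Maclaurin's inequality. So $Q$ gives it probability at most $\exp(-m(m-1)/(2n))$. Hence $\KL(P^{\sh}\|Q)\ge m(m-1)/(2n)\ge\alpha(m-1)/6$.
\end{proof}

\subsection{Example: The Exponential Dependence on the Temperature}

\begin{theorem}\label{thm:lower}
For every $\beta>0$ and all sufficiently large even $m$, there is a pairwise Markov random field $P$ with identical marginals and $\alpha_{\log}(P)\le\beta$ such that $\KL(P^{\sh}\|Q)\ge ce^{2\beta}-1$ for every mixture $Q$ of i.i.d.\ laws.
\end{theorem}

\begin{proof}
Put $\varepsilon=2^{-14}$, $d=\lfloor\varepsilon e^{2\beta}/2\rfloor$ and $c=\varepsilon(\log2)/6$. If $d=0$ the claim is trivial. Otherwise let $Z=[d]\times\{-1,1\}$, and call $(j,1)$ and $(j,-1)$ \emph{opposite}. Split the nodes into $m/2$ independent pairs. Give each pair probability proportional to $e^{\beta}$ if its two values are opposite, and to $e^{-\beta}$ otherwise. The marginals are uniform, and the log-coefficient is at most $\beta$. A pair fails to be opposite with probability at most $2de^{-2\beta}\le\varepsilon$.

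Let $N_j$ be the number of examples with first component $j$, and let $X_j$ be the sum of their signs. Consider the permutation-invariant event
\[
A=\Big\{\sum_{j=1}^dX_j^2\le4\varepsilon m\ \text{ and }\ \min_jN_j\ge\frac m{2d}\Big\}.
\]
Under $P$, the pairs contribute independent mean-zero vectors to $(X_j)_{j\le d}$. Each contribution has length at most $2$, and it vanishes if the pair is opposite. Hence $\E\sum_jX_j^2\le2\varepsilon m$. By Markov's inequality and the law of large numbers, $P^{\sh}(A)\ge1/3$ for large $m$.

Now take any i.i.d.\ law and condition on $N_1,\dots,N_d$. We may assume that they are all at least $m/(2d)\ge1024$. The variables $(N_j+X_j)/2$ are then independent binomials. On $A$, at least $d/2$ indices satisfy $X_j^2\le8\varepsilon m/d$, and hence $|X_j|\le\sqrt{N_j}/32$.

A binomial with $N$ trials, whatever its success probability, equals a given $l\in[N/4,3N/4]$ with probability at most $\sqrt{N/(2\pi l(N-l))}\le1/\sqrt N$, by Stirling's formula. So $|X_j|\le\sqrt{N_j}/32$ has conditional probability at most $1/32+1/\sqrt{N_j}\le1/16$. A union bound over sets of indices shows that $A$ has probability at most $2^d16^{-d/2}=2^{-d}$. The same bound holds for every mixture $Q$. Therefore
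\[
\KL(P^{\sh}\|Q)\ge P^{\sh}(A)\log\frac1{Q(A)}-\log2\ge\Big(\frac d3-1\Big)\log2\ge ce^{2\beta}-1.\qedhere
\]
\end{proof}

For large $\beta$, the event $A$ also shows that the total variation distance from $P^{\sh}$ to the nearest mixture need not vanish as $m$ grows. We do not know whether the constant $e^{C(1+\beta)^2}$ in the reverse comparison \eqref{eq:reverse} can be improved to $e^{C(1+\beta)}$.

\begin{thebibliography}{99}

\bibitem[Aida et~al.(1994)]{AMS94}
S.~Aida, T.~Masuda and I.~Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. \emph{J. Funct. Anal.}, 126, 1994.

\bibitem[Austin(2019)]{Austin19}
T.~Austin. The structure of low-complexity Gibbs measures on product spaces. \emph{Ann. Probab.}, 47, 2019.

\bibitem[Ben~Arous and Zeitouni(1999)]{BZ99}
G.~Ben~Arous and O.~Zeitouni. Increasing propagation of chaos for mean field models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 35, 1999.

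\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chatterjee(2005)]{Cha05}
S.~Chatterjee. \emph{Concentration Inequalities with Exchangeable Pairs}. PhD thesis, Stanford University, 2005. arXiv:math/0507526.

\bibitem[Chatterjee(2007)]{Cha07}
S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields}, 138, 2007.

\bibitem[Chen et~al.(2026)]{CLW26}
Z.~Chen, Y.~Liang and X.~Wang. Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970, 2026.

\bibitem[Dagan et~al.(2019)]{DDDJ19}
Y.~Dagan, C.~Daskalakis, N.~Dikkala and S.~Jayanti. Learning from weakly dependent data under Dobrushin's condition. In \emph{COLT}, 2019. arXiv:1906.09247.

\bibitem[Diaconis and Freedman(1980)]{DF80}
P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8, 1980.

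\bibitem[Eldan and Gross(2018)]{EG18}
R.~Eldan and R.~Gross. Decomposition of mean-field Gibbs distributions into product measures. \emph{Electron. J. Probab.}, 23, 2018.

\bibitem[Han and Niles-Weed(2024)]{HN24}
Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem[Hanneke(2016)]{Han16}
S.~Hanneke. The optimal sample complexity of PAC learning. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem[K\"ulske(2003)]{Kul03}
C.~K\"ulske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Comm. Math. Phys.}, 239, 2003.

\bibitem[Lacker(2022)]{Lacker22}
D.~Lacker. Quantitative approximate independence for continuous mean field Gibbs measures. \emph{Electron. J. Probab.}, 27, 2022. arXiv:2105.03238.

\bibitem[Lov\'asz(1966)]{Lov66}
L.~Lov\'asz. On decomposition of graphs. \emph{Studia Sci. Math. Hungar.}, 1, 1966.

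\bibitem[Mohri and Rostamizadeh(2009)]{MR09}
M.~Mohri and A.~Rostamizadeh. Rademacher complexity bounds for non-i.i.d.\ processes. In \emph{Advances in Neural Information Processing Systems}, 2009.

\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS10}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem[Tang and Polyanskiy(2023)]{TP23}
J.~Tang and Y.~Polyanskiy. Capacity of noisy permutation channels. \emph{IEEE Trans. Inform. Theory}, 69, 2023.

\bibitem[Yu(1994)]{Yu94}
B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22, 1994.

\end{thebibliography}

\appendix
\section{Omitted Details from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $s,s'$ differ only in coordinate $j\ne i$. By the definition of $I_{ij}$, the supremum and infimum of $z\mapsto p(z,s_{-i})/p(z,s'_{-i})$ are within a factor $e^{4I_{ij}}$ of each other. In particular, the normalizing constant of the conditional law at $i$, which is finite almost everywhere, is finite everywhere. The ratio of the two conditional densities is a constant multiple of this function, and it has mean one under the second conditional law. So it lies in $[e^{-4I_{ij}},e^{4I_{ij}}]$. Both bounds in \eqref{eq:lip} now follow from $|x-y|\le\max\{x,y\}\,|\log(x/y)|$.

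Changing one coordinate at a time shows that any two conditional densities at $i$ are within a factor $e^{4\beta}$ of each other. The marginal density at $i$ is an average of them, so it is within the same factor of each. If all marginals equal $D$, their densities agree outside a null set, which we remove. Passing from $\mu$ to $D$ as the reference measure leaves the log-influences unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
(a) The first two claims follow from Jensen's inequality. For $f\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E_Pf\le\Big(\E_Q\Big(\frac{dP}{dQ}\Big)^{1+1/K}\Big)^{\frac K{K+1}}\big(\E_Qf^{K+1}\big)^{\frac1{K+1}}\le2^{\frac K{K+1}}\big(\E_Qf^{K+1}\big)^{\frac1{K+1}}.
\end{equation}
Taking $f$ to be an indicator gives the third claim.

(b) The defining quantity equals $\E_Q(dP/dQ)^{1+1/K}$. A randomized map replaces the likelihood ratio by a conditional expectation under $Q$, so Jensen's inequality gives the first claim. The second follows by integrating over $\omega$.

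(c) Put $K''=(K+1)K'$. Applying \eqref{eq:holder} to $f=(dQ/dR)^{1/K''}$ gives $\E_P(dQ/dR)^{1/K''}\le2$. By H\"older's inequality once more,
\[
\E_P\Big(\frac{dP}{dR}\Big)^{\frac1{K+K''}}\le\Big(\E_P\Big(\frac{dP}{dQ}\Big)^{1/K}\Big)^{\frac K{K+K''}}\Big(\E_P\Big(\frac{dQ}{dR}\Big)^{1/K''}\Big)^{\frac{K''}{K+K''}}\le2 .
\]
Finally, $K+K''\le3KK'$.

(d) For $x\ge0$ and $K\ge1$, concavity gives $x^{1/K}\le1+(x-1)/K$. Hence, for densities $\nu,\nu'$ with values in $[1/B,B]$,
\[
\int\Big(\frac\nu{\nu'}\Big)^{1/K}\nu\,d\rho\le1+\frac1K\int\frac{(\nu-\nu')^2}{\nu'}\,d\rho\le\exp\big(B\|\nu-\nu'\|_2^2/K\big).
\]
It follows that $\E_P(dP/dQ)^{1/K}\le\E\exp(Bn\|\nu_{\bm\omega}-\nu'_{\bm\omega}\|_2^2/K)$. This is at most $2$ by \eqref{eq:fubini}, since $K\ge B\sigma^2$. The other direction is symmetric.
\end{proof}

\end{document}
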